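# Minimax Regret for Reinforcement Learning with Agent States by Evaluating Bias Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in a history-dependent environment with $A$ actions, $\Gamma$ observations and no resets. The agent summarizes its history by one of $S$ agent states. This summary predicts optimal action values up to a distortion $\Delta$, but it need not be Markov. Given a bound $H$ on the span of the optimal value, we obtain regret $\tilde O(\sqrt{\Gamma^3HSAT})+9\Gamma\Delta T$ in polynomial time, once $T$ exceeds a polynomial threshold. For every fixed observation alphabet, the first term matches the $\Omega(\sqrt{HSAT})$ lower bound for Markov decision processes. The previous bound for a tractable agent was of order $T^{4/5}$, or $T^{2/3}$ when $T$ is known [Dong et al., 2022]. Without a span bound, and again for a fixed alphabet, we determine up to logarithmic factors the optimal trade-off between the regrets against quickly and slowly averaging policies.

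## 1 Introduction

This paper concerns a reinforcement learning (RL) agent that lives through one long stream of actions and observations. The law of each observation may depend on the whole history. The agent cannot tabulate histories, so it acts on an *agent state*, such as its last few observations.

Guarantees for such an agent rest on one of two assumptions. The first is that the agent state follows a Markov decision process (MDP), exactly or approximately. The second is that the agent state predicts optimal action values. The second is much weaker: the law of the next agent state may change at every visit, so there is no fixed transition model to estimate [Hutter, 2014]. We ask whether the minimax regret of MDPs can still be attained under the second assumption.

### 1.1 Related Work

Dong et al. [2022] introduced the formulation that we use. At zero distortion, their optimistic Q-learning agent has regret
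$$\tilde O\big((\sqrt{SA}+\tau_\pi)T^{4/5}+SAT^{1/5}+\tau_\pi^5\big),$$
where $\tau_\pi$ is the reward averaging time of the reference policy. They note that $T^{2/3}$ is possible when $T$ is known. They also remark that $T^{1/2}$ would require additional terms exponential in $S$ and $A$. For episodic problems with aggregated states, Dong et al. [2019] obtained square-root regret. Ortner et al. [2014] treated representations that are approximately Markov.

For average-reward MDPs, Jaksch et al. [2010] proved the lower bound, and Zhang and Ji [2019] matched it by estimating state-pair differences of the optimal bias function. Zhang and Xie [2023] used that estimator in a model-free algorithm. Boone and Zhang [2024] and Zamir et al. [2026] reached the minimax rate tractably. All of these analyses use a fixed transition kernel.

Square-root regret is also known in some more general models, through inefficient algorithms with larger powers of $S$. For $K$ episodes of bounded length, Appel and Kosoy [2025] obtained $\tilde O(\sqrt{S^3AK})$ in robust MDPs, and Liu et al. [2026] obtained $\tilde O(S\sqrt{AK})$ against an unobserved opponent. He et al. [2024] treated average-reward problems with an exactly realizable function class.

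### 1.2 Main Contribution

We determine the minimax regret with agent states for every fixed observation alphabet, up to logarithmic factors and an additive $O(\Delta T)$.

- With a known span bound, the regret is $\tilde O(\sqrt{HSAT})$. Both the regret and the running time are polynomial in $\Gamma$ (Theorem 1).
- In an arbitrary environment, a parameter $\tau$ gives regret $\tilde O(SA\tau+(1+\tau_\pi)T/\tau)$ against every policy $\pi$ (Theorem 2).
- This trade-off is optimal, even with two observations (Theorem 3).

**Our approach.** Zhang and Ji [2019] switch the Bellman residual of the optimal bias function on and off along the ordered trajectory, and read bias differences from the resulting martingales. That argument needs a Bellman equation but no Markov property. We use it in two ways.

First, we replace their switches by signed weights taken from the agent's own predictions. This gives confidence sets for bias differences that stay valid however the transitions change. Second, we use their original estimator to learn the size of each difference, which sets the widths of these confidence sets.

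Other ingredients are also borrowed. Our determinant argument is the barycentric spanner exchange of Awerbuch and Kleinberg [2008]. Linear constraints on a varying outcome law appear in Kosoy [2024]. Lemma 1 is a pointwise version of the total variance argument [Lattimore and Hutter, 2012; Azar et al., 2017]. Adjusting a value table only at the current state goes back to Korf [1990].

## 2 Preliminaries

The sets $\mathcal S,\mathcal A,\mathcal O$ of agent states, actions and observations have sizes $S,A,\Gamma$. A history $y$ is a finite sequence of action-observation pairs. An environment assigns an arbitrary law on $\mathcal O$ to each history and action.

In round $t$ the agent plays $a_t$ and observes $o_t$. Its reward and next state are
$$r_t=r(s_t,a_t,o_t)\in[0,1],\qquad s_{t+1}=f(s_t,a_t,o_t).$$
The maps $r,f$ and the state $s_1$ are known. Let $\phi(y)$ be the agent state after history $y$. We discard states outside the range of $\phi$. We write $\mathbb E_t$ for expectation given everything that precedes $o_t$.

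**Definition 1 (Average reward and averaging time).** For a history-dependent policy $\pi$, let $\lambda_\pi=\liminf_n\frac1n\mathbb E_\pi\sum_{t\le n}r_t$, and let $\lambda^*=\sup_\pi\lambda_\pi$. The averaging time $\tau_\pi\in[0,\infty]$ is the least number such that, from every history and for every $n$, the expected $n$-step reward of $\pi$ is within $\tau_\pi$ of $n\lambda_\pi$.

**Definition 2 (Distortion).** Let $Q_\tau(y,a)$ and $V_\tau(y)$ be the optimal values for the discount factor $\gamma=1-1/\tau$. Set
$$\Delta_\tau=\sup\{|Q_\tau(y,a)-Q_\tau(y',a)|:\ \phi(y)=\phi(y'),\ a\in\mathcal A\},\qquad \bar\Delta_x=\sup_{\tau\ge\max\{x,1\}}\Delta_\tau .$$

Both definitions are from Dong et al. [2022]. The agent does not know the distortion. Only Theorem 1 uses the following assumption.

**Assumption 1.** A known integer $H\ge1$ satisfies $\sup_yV_\tau(y)-\inf_yV_\tau(y)\le H$ for all $\tau$.

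If the environment is a weakly communicating MDP, any such integer that is at least twice its bias span will do [Wei et al., 2020, Lemma 2].

Fix an integer $\tau\ge2$ and write $\Delta=\Delta_\tau$.

**Definition 3 (Optimal bias function).** Let $q(s,a)=\sup_{\phi(y)=s}Q_\tau(y,a)$ and $v(s)=\max_aq(s,a)$, with maximizer $\alpha(s)$. Define
$$h^*=v-\min_sv(s),\qquad \rho^*=\min_sv(s)/\tau,\qquad D(s,s')=h^*(s')-h^*(s).$$

Thus $0\le h^*\le\tau$, and $h^*\le H$ under Assumption 1. Appendix A shows that
$$\rho^*\ge\lambda_\pi-\tau_\pi/\tau\quad\text{for all }\pi,\qquad\text{and}\qquad\rho^*\ge\lambda^*-H/\tau\quad\text{under Assumption 1.}\tag{1}$$

**The learning problem.** We measure performance by
$$\mathcal R(n)=n\lambda^*-\sum_{t\le n}r_t,\qquad \mathcal R_\pi(n)=n\lambda_\pi-\sum_{t\le n}r_t.$$
For a horizon $T$ and a confidence level $\delta\in(0,1)$, put
$$\ell=\lceil\log_2(12\Gamma S^2\tau T/\delta)\rceil,\qquad \kappa=\frac1{256\Gamma\tau},\qquad \rho^\circ=\rho^*-9\Gamma\Delta-\frac5\tau.$$
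The quantity $\rho^\circ$ appears only in the analysis.

## 3 Algorithm Description

### 3.1 Framework

Our algorithm, BEAS (Bias Evaluation with Agent States), has three components.

**Searching for a target.** Time is divided into *runs*, each with a target reward $\rho\le1$. The *deficit* of a run is the sum of $\rho-r_t$ over its rounds so far. A run *fails* when its deficit exceeds a budget $R$. The target is lowered after a failure and raised after a success.

**Lowering a bias estimate.** A run keeps a table $h:\mathcal S\to[0,2\tau]$. At state $s$, each action has a residual vector $z_a\in\mathbb R^{\mathcal O}$ given by
$$z_a(o)=r(s,a,o)-\rho+h(f(s,a,o))-h(s).$$
The agent lowers $h(s)$ until some $z_a$ plausibly has nonnegative mean, and then plays $a$.

**Building confidence sets.** Plausibility is judged by confidence sets attached to the state-action pairs. We construct these next.

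### 3.2 Confidence Sets by Evaluating Bias Differences

**What stays fixed.** The law of $o_t$ may vary between visits to a pair. At an optimal action, however, one fixed vector built from the bias differences always has mean close to zero.

**Lemma 1.** There are $\tilde h:\mathcal S\to[0,2\tau]$ and vectors $x_s^*\in\mathbb R^{\mathcal O}$ with the following properties, where $s'=f(s,\alpha(s),o)$ and $D=D(s,s')$.

1. $|\mathbb E_t\,x^*_s(o_t)|\le2\Delta$ whenever $(s_t,a_t)=(s,\alpha(s))$.
2. $|x_s^*(o)|\le2|D|+2$.
3. $r(s,\alpha(s),o)-\rho^*+\tilde h(s')-\tilde h(s)\ge x_s^*(o)+\dfrac{D^2}{4\tau}-\dfrac1\tau$.

The surplus $D^2/(4\tau)$ will pay for the variance of $x_s^*$.

**Definition 4 (Cell).** A cell has a tolerance $d\ge0$ and a scale $\sigma\in[1,6\tau]^{\mathcal O}$, which may change between rounds. Put $\omega(o)=\kappa\sigma(o)^2+d$. The confidence set of the cell is
$$W=\{x\in\mathbb R^{\mathcal O}:\|Mx\|_\infty\le1\},$$
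where initially $M=\operatorname{diag}(1/\sigma)$. The cell also stores vectors $n_i\in\mathbb R^{\mathcal O}$ for $i\in\mathcal O$, initially zero, and a number $w$, initially $\ell/\kappa$.

The cell is *fed* a point $x\in W$, chosen before the observation, together with the observation $o$. Writing $e_i$ for the coordinate vectors, it then does the following.

1. It adds $(Mx)_i\,e_o$ to $n_i$ for every $i$, and adds $\omega(o)$ to $w$.
2. If $|n_i^\top M^{-1}e_i|>2w$ for some $i$, it picks one such $i$ and replaces row $i$ of $M$ by $n_i^\top/w$. It then resets all the $n_i$ and $w$.

A round in which a row is replaced is an *exchange round*. It ends the current *phase* of the cell.

The weights $(Mx)_i$ lie in $[-1,1]$ and are fixed before $o$ is drawn. So $n_i^\top x_s^*$ is nearly a martingale, and a new row is unlikely to exclude $x_s^*$. Conversely, points of $W$ cannot mislead the agent for long.

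**Lemma 2 (Main Lemma).** Feed a cell at most $T$ times, with arbitrary observations and arbitrary points of its current set $W$. Then it has at most $\Gamma\ell$ phases. The non-exchange rounds of any one phase satisfy
$$\sum_t\big(x_t(o_t)+2\Gamma\omega_t(o_t)\big)\ge-2\Gamma\ell/\kappa .$$

**Choosing the scale.** The right scale for observation $o$ is about $|D|+1$, which is unknown. Under Assumption 1 we estimate it as Zhang and Ji [2019] do.

**Definition 5 (Arrivals).** Fix a run and states $s\ne s'$. Let $I_t=1$ if the run has visited $\{s,s'\}$ by round $t$ and its latest such visit was to $s$. Otherwise let $I_t=0$. Round $t$ is an *arrival* if $I_t=1$ and $s_{t+1}=s'$.

After $N=2HR$ arrivals, the pair $(s,s')$ becomes *resolved*. We then fix
$$\hat D(s,s')=\frac1N\sum_tI_t(\rho-r_t),$$
summed over the run so far and clipped to $[-H,H]$. Each pair $(s,s)$ is resolved from the start, with $\hat D(s,s)=0$.

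Every direct transition from $s$ to $s'$ is an arrival. Hence a run has at most $S^2N$ rounds whose transition is unresolved.

Let $\mathcal D=\{2^j/(\Gamma\tau):0\le j\le\lceil\log_2(\Gamma\tau)\rceil\}$. Each pair $(s,a)$ receives at most $C$ cells, in one of two modes.

- **Span mode** ($C=2\ell$). For each $d\in\mathcal D$ there are two cells. The *wide* cell has $\sigma\equiv2H+4$. The *adaptive* cell has $\sigma(o)=2|\hat D(s,s')|+4$ if $(s,s')$ is resolved, where $s'=f(s,a,o)$, and $\sigma(o)=2H+4$ otherwise.
- **General mode** ($C=\ell^{\Gamma+1}$). There is a cell for each $d\in\mathcal D$ and each fixed $\sigma\in\{2,4,8,\dots,2^{\lceil\log_2(2\tau+2)\rceil}\}^{\mathcal O}$.

The *margin* of a cell is $\mu(o)=2\Gamma\omega(o)$. The one exception is an unresolved coordinate of an adaptive cell, where $\mu(o)=2\Gamma d$.

At state $s$, a triple consisting of an action $a$, a cell of $(s,a)$ and a point $x$ in that cell's set $W$ is *acceptable* if $z_a\ge x+\mu$ in every coordinate. The budget is
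$$R=1040\,C\,SA\,\Gamma^3\ell^2\tau .$$

> **Algorithm 1: BEAS**
>
> Input: $T,\delta,\tau$, the mode, and $H$ in span mode.
>
> Set $\rho\leftarrow1$. For stages $j=1,2,\dots$, with $\varepsilon_j=(R+1)/2^{j-1}$:
> 1. Execute Run$(\rho)$ until it fails or has lasted $2^j$ rounds.
> 2. If it failed, set $\rho\leftarrow\rho-\varepsilon_j$ and return to step 1.
> 3. Otherwise set $\rho\leftarrow\min\{1,\rho+\varepsilon_j\}$ and end the stage.

> **Algorithm 2: Run$(\rho)$**
>
> Set $h\equiv2\tau$ and create fresh cells and arrival counts. In each round $t$:
> 1. While $h(s_t)>0$ and no triple is acceptable, lower $h(s_t)$ by $1/\tau$.
> 2. If some triple is acceptable, choose one, play its action, and feed its point and $o_t$ to its cell. Otherwise play any action.
> 3. In span mode, update the arrivals and the adaptive scales.

## 4 Main Results

**Theorem 1 (Regret bound, $H$ known).** Suppose Assumption 1 holds and $T\ge4\Gamma^3S^5AH^5$. Run BEAS in span mode with $\tau=\lceil\sqrt{HT/(\Gamma^3SA)}\rceil$. With probability at least $1-\delta$,
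$$\mathcal R(T)\le 30000\,\ell^4\sqrt{\Gamma^3HSAT}+9\Gamma\Delta_\tau T .$$
The algorithm can be implemented in time polynomial in $S,A,\Gamma,T,\log(1/\delta)$ and the bit length of the rewards.

The next theorem makes no assumption on the environment.

**Theorem 2 (Regret bound, arbitrary environment).** Run BEAS in general mode with any integer $\tau\ge2$. With probability at least $1-\delta$, for all policies $\pi$ and all $n\le T$,
$$\mathcal R_\pi(n)\le 7280\,\Gamma^3\ell^{\Gamma+4}SA\tau+\frac{(\tau_\pi+5)n}{\tau}+9\Gamma\Delta_\tau n .$$

For fixed $\Gamma$, the choice $\tau\approx\sqrt{HT/(SA)}$ gives $\tilde O(\sqrt{HSAT})+O(\Delta_\tau T)$ against all policies with $\tau_\pi\le H$. The inputs $H$ and $T$ can also be dropped.

**Corollary 1.** Fix $\Gamma$. There is an agent, given only $f,r,s_1$ and $\delta$, such that with probability at least $1-\delta$, for all $T$ and all $\pi$ with $\tau_\pi<\infty$,
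$$\mathcal R_\pi(T)\le\tilde O\big((1+\tau_\pi)\sqrt{SAT}\big)+9\Gamma\bar\Delta_{\tau_\pi}T .$$

For a fixed alphabet, this replaces $T^{4/5}$ by $\sqrt T$ with no term exponential in $S$ or $A$. The next result shows that linear dependence on an unknown $\tau_\pi$ is necessary.

**Theorem 3 (Lower bound).** Let $S\ge2$ be even, $A\ge4$, $H\ge\max\{3,\log_2S\}$ and $HSA\le B\le\sqrt{HSAT}/200$. There is a family of environments with common $f,r,s_1$, two observations, zero distortion and value span at most $3H$, for which every agent satisfies at least one of the following.

1. $\mathbb E\,\mathcal R_\pi(T)>B$ in some environment, for a policy with $\tau_\pi=0$.
2. $\mathbb E\,\mathcal R_\pi(T)\ge HSAT/(32000B)$ in some environment, for a policy with $\tau_\pi\le H$.

The largest admissible $B$ gives regret $\Omega(\sqrt{HSAT})$, which matches Theorem 1. For admissible $B\ge\sqrt{SAT}$, Theorem 2 with $\tau\approx B/(SA)$ attains $\tilde O(B)$ and $\tilde O(HSAT/B)$ against the two classes simultaneously. The trade-off is therefore tight throughout this range.

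## 5 Analysis of BEAS (Proof Sketch of Theorems 1 and 2)

We first isolate the random events, after which the argument is deterministic. Statements about span mode assume the hypotheses and parameters of Theorem 1, so that $\tau\ge2S^2H^3$. All lemmas are proved in Appendix B.

### 5.1 Probability of Bad Events

A cell is *sound* at round $t$ if it belongs to a pair $(s,\alpha(s))$, has $d\ge2\Delta$, and has had $\sigma\ge|x_s^*|$ from its creation through the play of round $t$. Within a run, let
$$Y_t=r_t-\rho+h^*(s_{t+1})-h^*(s_t).$$

**Definition 6 (Bad events).**

- $B_1$: a sound cell of some pair $(s,\alpha(s))$ is fed, and after step 1 of Definition 4 we have $|n_i^\top x_s^*|>w$ for some $i$.
- $B_2$ (span mode only): for some run, some $s\neq s'$, and $J=I$ or $J=1-I$, a partial sum of $J_t(Y_t-\mathbb E_tY_t)$ from the start of the run exceeds $H\sqrt{2T\ell}$.

The good event $G$ is the complement of $B_1\cup B_2$.

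**Lemma 3.** We have $\mathbb P(G)\ge1-\delta$. On $G$, the set $W$ of every sound cell of $(s,\alpha(s))$ contains $x_s^*$.

### 5.2 Regret on the Good Event

Assume that $G$ holds and $\rho^\circ\ge0$. Consider a run with target $\rho\le\rho^\circ$.

**Lemma 4 (Bias differences).** In span mode, if $\rho^*-\rho<3H^2/\tau$, then every estimate used in the run satisfies $|\hat D-D|\le1$.

**Lemma 5 (Optimism).** Throughout the run $h\ge\tilde h$, and an acceptable triple is played in every round.

Let $h_t$ be the table when $a_t$ is chosen, and let $z_t=r_t-\rho+h_t(s_{t+1})-h_t(s_t)$. The deficit splits as
$$\sum_t(\rho-r_t)=\underbrace{\sum_t\big(h_t(s_{t+1})-h_t(s_t)\big)}_{\text{(I)}}+\underbrace{\sum_{\text{exchange }t}(-z_t)}_{\text{(II)}}+\underbrace{\sum_{\text{other }t}(-z_t)}_{\text{(III)}}.\tag{2}$$

**Term (I)** telescopes, apart from the total amount by which $h$ is lowered.

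**Term (II)** has few summands, by Lemma 2.

**Term (III)** is bounded by acceptability and Lemma 2. Unresolved transitions add a correction, which is small because there are at most $S^2N$ of them.

**Lemma 6.** The deficit of the run never exceeds $5R/6$. In particular, the run does not fail.

It remains to account for the search over targets.

**Lemma 7.** If $\rho^\circ\in[0,1]$ and no run with target at most $\rho^\circ$ fails, then $\sum_{t\le n}(\rho^\circ-r_t)\le7R\ell$ for all $n\le T$.

Lemmas 3, 6 and 7, together with (1), give both regret bounds.

## 6 Conclusion

For a fixed observation alphabet, an agent state that predicts optimal action values allows learning at the minimax rate of MDPs, even when it is far from Markov. The martingales that identify bias differences remain available without a transition model.

We have not determined the optimal dependence on $\Gamma$. It is $\Gamma^{3/2}$ in Theorem 1 and exponential in Theorem 2, where the running time is also exponential in $\Gamma$. Our coefficient of the distortion is $9\Gamma$, whereas Dong et al. [2022] obtain an absolute constant with their slower rate.

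# Appendices

**Organization.** Appendix A collects standard facts. Appendix B proves the lemmas and Theorems 1 and 2. Appendices C and D prove Corollary 1 and Theorem 3.

## A Some Basic Facts

**Ville's inequality.** A nonnegative supermartingale that starts at $1$ ever exceeds $e^\ell$ with probability at most $e^{-\ell}$.

**Maximal Azuma–Hoeffding inequality.** Suppose each of $T$ martingale differences lies in a predictable interval of length $c$. Then some partial sum exceeds $a>0$ with probability at most $\exp(-2a^2/(Tc^2))$.

**Proof of (1).** By Definition 3, $\tau\rho^*\ge\inf_yV_\tau(y)$. Let $G_n$ be the expected $n$-step reward of $\pi$ from $y$. Summation by parts gives
$$V_\tau(y)\ge(1-\gamma)\sum_{n\ge1}\gamma^{n-1}G_n\ge(1-\gamma)\sum_{n\ge1}\gamma^{n-1}(n\lambda_\pi-\tau_\pi)=\tau\lambda_\pi-\tau_\pi .$$
This proves the first bound.

Under any policy, the Bellman equation gives $\mathbb Er_t\le\mathbb E[V_\tau(y_t)-\gamma V_\tau(y_{t+1})]$, where $y_t$ is the history before round $t$. Averaging over $t$ yields $\tau\lambda^*\le\sup_yV_\tau(y)$. Assumption 1 now gives the second bound. ∎

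## B Missing Proofs in the Analysis of Theorems 1 and 2

### B.1 Proof of Lemma 1

Definitions 2 and 3 imply
$$0\le q(\phi(y),a)-Q_\tau(y,a)\le\Delta,\qquad 0\le v(\phi(y))-V_\tau(y)\le\Delta.$$
For $s'=f(s,a,o)$, put
$$\xi_{s,a}(o)=r(s,a,o)+\gamma v(s')-v(s)=r(s,a,o)-\rho^*-h^*(s')/\tau+D(s,s').$$
By the Bellman equation on histories,
$$\mathbb E_t\,\xi_{s_t,a_t}(o_t)=Q_\tau(y_t,a_t)-v(s_t)+\gamma\,\mathbb E_t[v(s_{t+1})-V_\tau(y_{t+1})].$$
Therefore
$$\mathbb E_t\,\xi_{s_t,a_t}(o_t)\le\Delta\ \text{ always},\qquad \mathbb E_t\,\xi_{s_t,a_t}(o_t)\ge-\Delta\ \text{ if }a_t=\alpha(s_t).\tag{3}$$

Define
$$\beta_s=1+h^*(s)/\tau\in[1,2],\qquad x_s^*=\beta_s\,\xi_{s,\alpha(s)},\qquad\tilde h=h^*+(h^*)^2/(2\tau).$$
Part 1 follows from (3). Part 2 holds because both $r$ and $\rho^*+h^*(s')/\tau=v(s')/\tau$ lie in $[0,1]$.

For part 3, note that $\tilde h(s')-\tilde h(s)=\beta_sD+D^2/(2\tau)$. Since $r-\rho^*\le1$,
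$$
\begin{aligned}
r-\rho^*+\tilde h(s')-\tilde h(s)-x_s^*(o)&=-(\beta_s-1)(r-\rho^*)+\frac{\beta_sh^*(s')}{\tau}+\frac{D^2}{2\tau}\\
&\ge\frac{D+D^2/2}{\tau}\ \ge\ \frac{D^2/4-1}{\tau}.\qquad∎
\end{aligned}
$$

### B.2 Proof of Lemma 2

Replacing row $i$ by $n_i^\top/w$ multiplies $\det M$ by $n_i^\top M^{-1}e_i/w$. Each exchange therefore more than doubles $|\det M|$, and $M$ stays invertible.

Initially $|\det M|\ge(6\tau)^{-\Gamma}$. Every row has norm at most $T$, because $\sigma\ge1$, $\|n_i\|_1\le T$ and $w\ge1$. Hadamard's inequality gives $|\det M|\le T^\Gamma$. So there are at most $\Gamma\log_2(6\tau T)\le\Gamma\ell-1$ exchanges.

Within a phase, $M$ is fixed and $x_t=\sum_i(Mx_t)_iM^{-1}e_i$. Take the values of $n_i$ and $w$ after the last non-exchange round of the phase. The exchange condition was false in that round, so
$$\sum_tx_t(o_t)=\sum_in_i^\top M^{-1}e_i\ge-2\Gamma w=-2\Gamma\Big(\frac\ell\kappa+\sum_t\omega_t(o_t)\Big).\qquad∎$$

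### B.3 Proof of Lemma 3

Consider a round that is fed to a sound cell. The cell, its scale and the weight $c=\pm(Mx_t)_i\in[-1,1]$ are determined before $o_t$. Moreover $|\kappa c\,x_s^*(o)|\le6\tau\kappa\le1/2$. Since $e^{b-b^2}\le1+b$ for $|b|\le1/2$, Lemma 1 gives
$$\mathbb E_t\exp\big(\kappa c\,x_s^*(o_t)-\kappa^2\sigma(o_t)^2\big)\le1+2\kappa\Delta\le e^{\kappa d}.$$
Hence, within a phase, the process
$$\exp\big(\pm\kappa\,n_i^\top x_s^*-\kappa w+\ell\big)$$
is a supermartingale starting at $1$. We stop it when the phase or the run ends, or when the cell ceases to be sound. By Ville's inequality, $\pm n_i^\top x_s^*>w$ occurs with probability at most $e^{-\ell}$.

Each round is fed to at most one cell. The nonempty phases of all runs can therefore be indexed by their first rounds. Whether round $t$ starts a phase of a sound cell is determined before $o_t$. A union bound over first rounds, indices and signs gives $\mathbb P(B_1)\le2\Gamma Te^{-\ell}$.

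For $B_2$, the indicator $J_t$ is determined before $o_t$. Given the past, $Y_t$ lies in an interval of length $H+1\le2H$. Apply Azuma–Hoeffding, and take a union bound over the first round of the run, the pair and $J$. This gives $\mathbb P(B_2)\le2S^2Te^{-\ell}$. The two bounds sum to at most $\delta$.

A sound cell initially contains $x_s^*$, because $|x_s^*|\le\sigma$. Outside $B_1$, every row inserted later satisfies $|n_i^\top x_s^*/w|\le1$. ∎

### B.4 Proof of Lemma 4

Let $g=\rho^*-\rho$. Then $9\Delta\le g<3H^2/\tau$. Since $Y_t=\xi_{s_t,a_t}(o_t)+g+h^*(s_{t+1})/\tau$, inequality (3) shows that for every action
$$\mathbb E_tY_t\le\Delta+g+H/\tau\le5H^2/\tau .$$
Put $L=5H^2T/\tau+H\sqrt{2T\ell}$. Outside $B_2$, all partial sums in the run satisfy
$$\sum_tI_tY_t\le L,\qquad\sum_t(1-I_t)Y_t\le L.$$

Now sum up to the $N$th arrival. The estimate is used only if the run continues, in which case the deficit is at most $R$. Telescoping gives $\sum_tY_t\ge-R-H$. Thus
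$$-(L+R+H)\le\sum_tI_tY_t\le L .$$
The rounds with $I_t=1$ form $N$ segments, each leading from $s$ to $s'$. Telescoping within the segments gives
$$\sum_tI_tY_t=N\,D(s,s')-\sum_tI_t(\rho-r_t).$$
Clipping cannot increase the error, so $|\hat D-D|\le(L+R+H)/N$.

The choice of $\tau$ gives $HT\le\Gamma^3SA\tau^2$. It follows that $HT/\tau\le R/1040$ and $\sqrt{2T\ell}\le2R/1040$. Hence $L+H\le8HR/1040$, and so $L+R+H\le2HR=N$. ∎

### B.5 Proof of Lemma 5

Initially $h\ge\tilde h$. Suppose this still holds, and that the current state $s$ has $h(s)<\tilde h(s)+1/\tau$. We claim that some triple is acceptable.

The claim proves the lemma. It shows that no decrement takes $h(s)$ below $\tilde h(s)$. Since $\tilde h\ge0$, it also shows that the loop cannot stop at $h(s)=0$ without an acceptable triple.

Let $g=\rho^*-\rho\ge9\Gamma\Delta+5/\tau$. Since $\rho^\circ\ge0$, we have $2\Delta\le1$. Let $d$ be the least element of $\mathcal D$ with $d\ge2\Delta$. Then $2\Gamma d\le8\Gamma\Delta+2/\tau$.

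For every $s'$ we have $h(s')-h(s)\ge\tilde h(s')-\tilde h(s)-1/\tau$. By Lemma 1, for every $o$,
$$z_{\alpha(s)}(o)-x_s^*(o)-2\Gamma d\ \ge\ g-8\Gamma\Delta-\frac4\tau+\frac{D^2}{4\tau}\ \ge\ \frac g9+\frac{D^2}{4\tau}.\tag{4}$$
The rest of the margin, $\mu(o)-2\Gamma d$, is either $0$ or $\sigma(o)^2/(128\tau)$. As $g/9\ge1/(2\tau)$, the right side of (4) covers it whenever
$$\sigma(o)^2\le32D^2+64.\tag{5}$$
We now find a sound cell of $(s,\alpha(s))$ with tolerance $d$ whose margin is covered.

*General mode.* Let $\sigma(o)$ be the least power of two that is at least $2|D|+2$. This cell is sound by Lemma 1. Since $\sigma(o)\le4|D|+4$, (5) holds.

*Span mode with $g\ge3H^2/\tau$.* The wide cell is sound. It satisfies
$$\frac{\sigma(o)^2}{128\tau}\le\frac{36H^2}{128\tau}\le\frac{H^2}{3\tau}\le\frac g9.$$

*Span mode with $g<3H^2/\tau$.* Take the adaptive cell. By Lemma 4, resolved coordinates have $2|D|+2\le\sigma(o)\le2|D|+6$, which implies (5). Unresolved coordinates have $\sigma(o)\ge2|D|+2$ and $\mu(o)=2\Gamma d$. So the cell is sound and its margin is covered.

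In each case $x_s^*\in W$ by Lemma 3, and $z_{\alpha(s)}\ge x_s^*+\mu$. This proves the claim. ∎

### B.6 Proof of Lemma 6

Number the rounds played so far in the run $1,\dots,n$, and let $h_0\equiv2\tau$. By Lemma 5, each of them uses an acceptable triple. We bound the three terms of (2).

The table only decreases and stays nonnegative, so
$$\text{(I)}=h_n(s_{n+1})-h_0(s_1)+\sum_{t\le n}\big(h_{t-1}(s_t)-h_t(s_t)\big)\le2\tau S.$$

By Lemma 2, the run has at most $P=CSA\Gamma\ell$ phases in total. Since $z_t\ge-1-2\tau\ge-3\tau$, we get $\text{(II)}\le3\tau P$.

Acceptability gives $z_t\ge x_t(o_t)+\mu_t(o_t)$. Applying Lemma 2 to each phase,
$$\text{(III)}\le512\,\Gamma^2\tau\ell\,P+\sum_{t\le n}\big(2\Gamma\omega_t(o_t)-\mu_t(o_t)\big).$$
The last sum is zero in general mode. In span mode only unresolved transitions contribute, each at most $H^2/(3\tau)$. Since $\tau\ge2S^2H^3$, their total is at most
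$$S^2N\cdot\frac{H^2}{3\tau}=\frac{2S^2H^3R}{3\tau}\le\frac R3.$$
The deficit is therefore at most $517\,CSA\Gamma^3\ell^2\tau+R/3\le5R/6$. ∎

### B.7 Proof of Lemma 7

Let $\rho_j$ be the target of the successful run in stage $j$, and let $\rho_0=1$. Only targets above $\rho^\circ$ are ever lowered. By induction, stage $j$ starts with a target of at least $\rho^\circ$, and its target never falls below $\rho^\circ-\varepsilon_j$.

Stage $j$ starts with a target of at most $\rho_{j-1}+2\varepsilon_j$. It therefore has at most $(\rho_{j-1}-\rho^\circ)/\varepsilon_j+3$ failures. A failed run has a target in $(\rho^\circ,1]$, so it contributes at most $R+1$ to $\sum_t(\rho^\circ-r_t)$. Together, the failed runs of stage $j$ contribute at most
$$2^{j-1}(\rho_{j-1}-\rho^\circ)+3(R+1).$$
The successful run contributes at most
$$R-2^j(\rho_j-\rho^\circ).$$

Let round $n$ lie in stage $k$. Then $2^{k-1}\le T$, so $k\le\ell$. If the current run of stage $k$ has not failed, it contributes at most $R+2^k\varepsilon_k=R+2(R+1)$.

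When these bounds are added, the terms in $\rho_1,\dots,\rho_{k-1}$ cancel. The total is at most
$$1+3k(R+1)+kR+2(R+1)\le6k(R+1)\le7R\ell.\qquad∎$$

### B.8 Detailed Proof of Theorems 1 and 2

On $G$, we have for all $n\le T$
$$\sum_{t\le n}(\rho^*-r_t)\le7R\ell+9\Gamma\Delta n+5n/\tau.\tag{6}$$
If $\rho^\circ\ge0$, this follows from Lemmas 6 and 7. If $\rho^\circ<0$, it holds because rewards are nonnegative.

In general mode, $7R\ell=7280\,\Gamma^3\ell^{\Gamma+4}SA\tau$. Combining (6) with (1) proves Theorem 2.

In span mode, (6) and (1) give
$$\mathcal R(T)\le14560\,\Gamma^3\ell^4SA\tau+(H+5)T/\tau+9\Gamma\Delta T.$$
Here $\tau$ lies between $\sqrt{HT/(\Gamma^3SA)}$ and twice that value, and $H+5\le6H$. This yields the regret bound of Theorem 1.

**Running time.** Testing a cell for an acceptable point is a linear program with $\Gamma$ variables and $3\Gamma$ constraints. A round solves at most $(2\tau^2+1)AC$ such programs. In span mode, $C=2\ell$ and $\tau\le T$.

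To control bit lengths, round each coordinate of $Mx$ toward zero to a multiple of $2^{-(\Gamma+2)\ell}$. Call the result $c$, and feed $M^{-1}c\in W$ in place of $x$. The determinant bounds of B.2 and Cramer's rule show that the entries of $M^{-1}$ have magnitude at most $(6\tau T)^\Gamma\le2^{\Gamma\ell}$. Each coordinate of $x$ therefore moves by at most $1/T$.

This adds at most $1$ to the bound of Lemma 6, which stays below $R$. Every entry of $M$ is then a ratio of numbers with polynomially many bits. ∎

## C Proof of Corollary 1

The proof of Theorem 2 applies from any starting history. Restart BEAS in general mode on blocks $k=1,2,\dots$, with
$$T_k=2^k,\qquad\delta_k=\delta2^{-k},\qquad\tau_k=\max\{2,\lceil\sqrt{T_k/(SA)}\rceil\}.$$
With probability at least $1-\delta$, the conclusion of Theorem 2 holds in every block.

Suppose $n_k$ rounds of block $k$ have been played by time $T$. If $\tau_k\ge\tau_\pi$, then $\Delta_{\tau_k}\le\bar\Delta_{\tau_\pi}$. If $\tau_k<\tau_\pi$, the regret of the block is at most $n_k\le\tau_\pi n_k/\tau_k$. In both cases the block contributes at most
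$$\tilde O\big(SA+(1+\tau_\pi)\sqrt{SAT_k}\big)+9\Gamma\bar\Delta_{\tau_\pi}n_k.$$
Summing over the blocks proves the claim for $T\ge SA$. For $T<SA$, the regret is at most $T\le\sqrt{SAT}$. ∎

## D Proof of Theorem 3

We add actions with a sure reward to the two-state construction of Jaksch et al. [2010]. Put
$$m=S/2,\qquad K=m(A-2)\in[SA/4,\,SA/2],\qquad p=1/H,\qquad\epsilon=\frac K{800B}\le \frac p2 .$$

**The environments.** The states are $(i,b)\in\mathbb Z_m\times\{0,1\}$, the initial state is $(0,0)$, and $\mathcal O=\{0,1\}$.

- Two *moves* $a\in\{0,1\}$ give reward $1/2$ and observation $0$, and lead to $(2i+a\bmod m,\,0)$.
- The other $A-2$ actions are *trials*. They give reward $b$ and lead to $(i,o)$.

A trial at $b=1$ gives $o=0$ with probability $p$. In environment $E_0$, each of the $K$ trial pairs with $b=0$ gives $o=1$ with probability $p-\epsilon$. Environment $E_k$, for $1\le k\le K$, raises this probability to $p+\epsilon$ for the $k$th such pair.

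The agent state is Markov, so the distortion is zero. Every state $(i,0)$ can be reached by $\max\{1,\lceil\log_2m\rceil\}\le H$ moves. From there, $(i,1)$ is reached in at most $2H$ expected steps. If $s'$ is reached from $s$ after a random time $\eta$, then
$$V_\tau(s)\ge\mathbb E[\gamma^\eta]\,V_\tau(s')\ge V_\tau(s')-\mathbb E\eta.$$
Hence the value span is at most $3H$.

**The reference policies.** In $E_0$, the policy that always moves has $\lambda_\pi=1/2$ and $\tau_\pi=0$.

In $E_k$, let $\pi$ take a shortest sequence of moves to the index of the $k$th pair, and then repeat that pair's action. Its average reward is
$$\lambda_\pi=\frac{p+\epsilon}{2p+\epsilon}\in\Big[\frac12+\frac{\epsilon}{5p},\ \frac12+\frac1{10}\Big].$$
From any history, the moves cause a total deviation from $\lambda_\pi$ of at most $H/10$. The two-state chain that follows causes at most $\sum_{t\ge0}(1-2p-\epsilon)^t\le H/2$. So $\tau_\pi\le H$.

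**The reward of the agent.** Let $N_k$ count the plays of the $k$th pair, and let $\Phi(i,b)=b/(2p)$. The conditional mean of $r_t-\frac12+\Phi(s_{t+1})-\Phi(s_t)$ is:

- at most $0$ for moves and for trials at $b=1$;
- $\pm\epsilon/(2p)$ for a trial at $b=0$ with success probability $p\pm\epsilon$.

Since $\Phi\ge0$ and $\Phi(s_1)=0$,
$$\mathbb E_{E_0}\mathcal R_\pi(T)\ge\frac\epsilon{2p}\sum_k\mathbb E_{E_0}N_k,\qquad \mathbb E_{E_k}\mathcal R_\pi(T)\ge\frac{\epsilon T}{5p}-\frac\epsilon{2p}\,\mathbb E_{E_k}N_k.\tag{7}$$

**Change of measure.** Suppose the expected regret in $E_0$ is at most $B$. By (7), some $k$ satisfies
$$\mathbb E_{E_0}N_k\le\frac{2pB}{\epsilon K}=\frac{1600\,pB^2}{K^2}\le\frac{16\,T}{25\,SA}\le\frac T{10}.$$
Since $p+\epsilon\le1/2$, the Bernoulli divergence obeys
$$\mathrm{kl}(p-\epsilon,p+\epsilon)\le\frac{4\epsilon^2}{(p+\epsilon)(1-p-\epsilon)}\le\frac{8\epsilon^2}{p}.$$
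By the chain rule, the divergence between the trajectory laws under $E_0$ and $E_k$ is at most
$$\frac{2pB}{\epsilon K}\cdot\frac{8\epsilon^2}{p}=\frac{16\epsilon B}{K}=\frac1{50}.$$
Pinsker's inequality bounds their total variation distance by $1/10$. Hence $\mathbb E_{E_k}N_k\le T/5$, and (7) gives
$$\mathbb E_{E_k}\mathcal R_\pi(T)\ge\frac{\epsilon T}{10p}=\frac{KHT}{8000B}\ge\frac{HSAT}{32000B}.\qquad∎$$
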